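# Oblivious Delay-Constrained Routing: Tight Bounds for Rate-Dependent Delays in Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** A flow that needs a worst-case delay guarantee must be given a path and a reserved rate on each of its links. We determine how much capacity is lost when this decision is *oblivious*, i.e., drawn from a precomputed distribution that ignores all other flows. We consider undirected networks with leaky-bucket flows, rate-proportional schedulers and no fixed delays. Deadlines must be met exactly, and the largest expected link utilization is compared with the optimum for the whole traffic. The best ratio that can be guaranteed on $n$ nodes is $\Theta(\log^3 n/\log\log n)$, against $\Theta(\log n)$ for routing without deadlines. With $K$ traffic classes it is $\Theta(\log^2 n\cdot\min\{K,\log n/\log\log n\})$. These ratios are attained by polynomial-time schemes. For flows with a burst of at most one packet and a rate of at most one packet per deadline, the optimal order $\log^2 n$ is attained by routing along the electrical current, even against a spectral lower bound on the optimum. Some restriction on fixed delays is necessary: if they are arbitrary, the ratio is $\Omega(n)$.

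**Keywords** Delay-constrained Routing · Oblivious Routing · Rate Reservation · Electrical Flows · Perspective Reformulation

**Mathematics Subject Classification** 90B18 · 90C35 · 90C25 · 68W20

## 1 Introduction

In a network with rate-proportional schedulers, the worst-case delay of a flow depends on its path and on the rates reserved along it. Delay-Constrained Routing (DCR) is the problem of choosing both. Early algorithms reserved the same rate on all links [2, 3], which can waste much capacity [4]. Frangioni, Galli and Scutellà [1] removed this restriction and solved the single-flow problem as a mixed-integer Second-Order Cone program. Later work covers other schedulers [5] and gives faster algorithms [6]. The purpose of all these methods is to fit many flows into one network while deciding on each in real time. However, they solve an optimization problem on the current state of the network for every flow, and a cheap reservation for one flow need not be a good one for the traffic as a whole. It is therefore natural to ask what can be guaranteed with no state information and no optimization at run time.

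Without deadlines, the answer is known. Räcke [7] proved that every undirected network has an oblivious routing whose congestion is within $O(\log n)$ of the optimum for every traffic. This is best possible [8], and it can be achieved by one electrical routing with suitable resistances [9]. Ghaffari, Haeupler and Zuzic [10] added a bound on the number of hops, which their scheme exceeds by a polylogarithmic factor; [11] obtains hop stretch $\tilde O(\log^5 n)$ with congestion ratio $\tilde O(\log^2 n)$. In these models a flow consumes the same capacity on all its links. In DCR, it must also divide its deadline among the links, without knowing which of them are congested. Treating each possible rate as a parallel link makes a polylogarithmic bound plausible, but the losses in hops and in congestion would then multiply, and would be paid for each rate and each kind of flow.

In this paper we determine the price of obliviousness for DCR in undirected networks without fixed delays. It is $\Theta(\log^2 n)$ for one traffic class, grows linearly with the number of classes, and stops growing at $\Theta(\log^3 n/\log\log n)$. We first consider flows whose reservation is dictated by the deadline alone. For these, we show that the electrical current, with capacities as conductances, can be equipped with rates that are within $O(\log^2 n)$ of a spectral lower bound for every traffic. Kahale [12] proved a bound of this order for weighted paths in Markov chains, where the paths are chosen for one given demand; here one choice serves all demands. Our result also contains the sharp localization theorem for electrical flows of Gurel-Gurevich, Nachmias and Sachdeva [14], which improved on [13]. We then treat general flows by a different construction, based on Lagrangian link lengths, and finally prove matching lower bounds.

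## 2 The Oblivious Delay-Constrained Routing Problem

The network is a connected undirected simple graph $G=(N,A)$ with $n\ge3$ nodes, $m$ links and capacities $c_e>0$. The two directions of a link share its capacity; giving capacity $c_e$ to each direction would change our ratios by a factor of at most two. We write $\log$ for the binary logarithm, and vector inequalities are componentwise.

### 2.1 Delay Modeling

A *flow* has an origin $s$, a destination $d\neq s$, a burst $\sigma$, a rate $\rho$ and a deadline $\delta$. Packets have size at most $L$. Following [1], a *reservation* consists of a simple $s$-$d$ path $P$ and a vector $r\in\mathbb R^A_+$, positive on $P$ and zero elsewhere, such that

$$
r_e\ge\rho\quad(e\in P),\qquad \frac{\sigma}{\min_{e\in P}r_e}+\sum_{e\in P}\Big(\frac{L}{r_e}+l'_e\Big)\le\delta. \tag{1}
$$

Here $l'_e$ is the *fixed delay* of $e$. **Except in Sect. 2.3, we assume $l'=0$.**

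Define

$$
a:=\max\{\rho,\ \sigma/\delta,\ L/\delta\},\qquad b:=\max\{L/\delta,\ a/n\},\qquad h:=a/b\in[1,n].
$$

We call $h$ the *class* of the flow. It is roughly the number of packets that the flow can send within one deadline, truncated to $[1,n]$. Flows with the same $(\sigma,\rho,\delta)$ have the same class. For $h\ge 1$, an *$h$-route* is a simple path $P$ with rates $r$, zero outside $P$, such that

$$
r_e\ge h\quad(e\in P),\qquad\sum_{e\in P}1/r_e\le1 .
$$

**Lemma 2.1** *If $(P,r)$ is a reservation for a flow, then $(P,r/b)$ is an $h$-route. If $(P,r)$ is an $h$-route from $s$ to $d$, then $(P,2br)$ is a reservation.*

*Proof* By (1), $r_e\ge a=hb$ on $P$. The inequality $\sum_P b/r_e\le1$ follows from (1) if $b=L/\delta$, and from $|P|<n$ if $b=a/n$. Conversely, the rates $2br_e$ are at least $2a\ge\rho$, and they give a delay of at most $\sigma/(2a)+L/(2b)\le\delta$. □

### 2.2 Oblivious Schemes

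A *traffic* $D$ is a finite set of flows $k$ with multiplicities $D_k\ge0$. An *assignment* gives each flow a random reservation, with rates $r^k$. Capacities enter through its *congestion*

$$
\max_{e\in A}\ \frac1{c_e}\sum_k D_k\,\mathbb E[r^k_e],
$$

whose infimum over all assignments is denoted by $\mathrm{opt}(D)$. An *oblivious scheme* for a set of classes fixes a random reservation for every possible flow of these classes, independently of the traffic. It is *$\alpha$-competitive* if its congestion is at most $\alpha\,\mathrm{opt}(D)$ for every traffic made of such flows. Note that (1) must hold for every outcome.

**Theorem 2.1** *Consider undirected networks without fixed delays, and for $K\in\{1,2,\dots,\infty\}$ let*

$$
f(n,K):=\log^2n\cdot\min\Big\{K,\ \frac{\log n}{\log\log n}\Big\}.
$$

*(i) For every network and every set of $K$ classes there is an $O(f(n,K))$-competitive oblivious scheme. In particular, one scheme is $O(\log^3n/\log\log n)$-competitive for all flows.*

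*(ii) For every large enough $n$ and every $K$, there are an $n$-node network and at most $K$ classes for which every oblivious scheme has ratio $\Omega(f(n,K))$.*

The schemes in (i) are constructed in time polynomial in $n$ and $\log(c_{max}/c_{min})$, counting arithmetic operations, square roots and exponentials at unit cost. They are sampled in expected polynomial time. Part (i) is proved in Sect. 4 and part (ii) in Sect. 5.

In Sects. 3–5 we work with the *normalized problem*, where a flow is a triple $(s,d,h)$ and must receive an $h$-route, the factor $b$ being absorbed in the multiplicity. By Lemma 2.1, an $\alpha$-competitive scheme for either problem gives a $2\alpha$-competitive scheme for the other. To pass from the original problem to the normalized one, use the flows with $\sigma=\delta=L$ and $\rho=h$, which have $b=1$.

Both our constructions use a standard averaging principle (cf. [15]).

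**Lemma 2.2** *Let $M\ge2$ and $\beta>0$. Suppose that each strictly positive probability vector $\pi\in\mathbb R^M$ is associated with a vector $F(\pi)\in\mathbb R^M_+$ such that $\langle\pi,F(\pi)\rangle\le\beta$.*

*(a) For every $\varepsilon>0$, some convex combination of the vectors $F(\pi)$ has all entries at most $\beta+\varepsilon$.*

*(b) With $T=\lceil4M\ln M\rceil$ evaluations of $F$, one finds $\pi^1,\dots,\pi^T$ with entries at least $1/(2M)$ such that the average of the $F(\pi^t)$ has all entries at most $4\beta$.*

*Proof* If (a) fails, separation gives a probability vector $p$ with $\langle p,F(\pi)\rangle\ge\beta+\varepsilon$ for all $\pi$. Then $\pi=(1-\eta)p+\eta\mathbf 1/M$ contradicts the hypothesis for small $\eta>0$.

For (b), let $w:=2M\beta$. At step $t$, give coordinate $j$ the weight $\exp(\sum_{t'<t}F_j(\pi^{t'})/w)$. Let $p^t$ be the normalized weights and $\pi^t:=(p^t+\mathbf 1/M)/2$. Then $F(\pi^t)\le w\mathbf 1$ and $\langle p^t,F(\pi^t)\rangle\le2\beta$. Since $\exp(z)\le1+7z/4$ on $[0,1]$, each step multiplies the total weight by at most $1+7/(4M)$. Hence $\sum_tF_j(\pi^t)/w\le\ln M+7T/(4M)\le2T/M$ for every $j$. □

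### 2.3 The Role of Fixed Delays

Fixed delays that consume most of the deadline make an undirected network behave like a directed one. The following example is in the spirit of the directed lower bound of [16].

**Proposition 2.1** *If arbitrary fixed delays are allowed, then for every $n$ divisible by 6 there is an $n$-node network on which every oblivious scheme has ratio at least $n/12$, even for one class.*

*Proof* Let $X$ and $Y$ be disjoint sets of size $q=n/6$, and take a link $\{k',k''\}$ for each $k\in X\cup Y$. For $i\in X$, join a node $s_i$ to $i'$ and to all $j'$ with $j\in Y$. For $j\in Y$, join a node $d_j$ to $j''$ and to all $i''$ with $i\in X$. All capacities and fixed delays are 1.

Consider the $q^2$ flows $(s_i,d_j)$ with $\rho=1$, $\sigma=L=1/4$ and $\delta=4$. A feasible path has three links, so it crosses $\{i',i''\}$ or $\{j',j''\}$, and unit rates suffice on either path. By averaging, under any scheme some link $\{k',k''\}$ receives expected load at least $q/2$ from the $q$ flows having $k$ as an index. These flows have link-disjoint paths through their other indices. □

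Moderate fixed delays, instead, are harmless. Furthermore, when flows are small, the bound on expected loads yields feasibility with high probability.

**Proposition 2.2** *Let $\gamma\ge0$ and $\kappa:=6(1+\gamma)$. Suppose that $l'_e\le l^0_e+\gamma L/c_e$ for all $e$, and consider a list of flows such that:*

*(a) for each flow, every simple $s$-$d$ path has $l^0$-length at most $\delta/2$;*

*(b) each flow has $nb=\max\{\rho,\sigma/\delta,nL/\delta\}\le c_{min}/(18\kappa\ln n)$;*

*(c) the flows admit reservations with congestion at most $1/(2\kappa\alpha)$.*

*Let each flow independently draw $(P,r)$ from a scheme that is $\alpha$-competitive for $l'=0$, and reserve $\hat r_e:=\kappa\min\{r_e,nb\}$. Then, with probability at least $1-1/n$, all capacities and all constraints (1) are respected.*

*Proof* The expected load of $e$ is at most $c_e/2$, and each flow contributes at most $c_e/(18\ln n)$. By the Chernoff bound, $e$ is overloaded with probability at most $n^{-3}$.

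If no link is overloaded, then $L/c_e\le L/\hat r_e$ on $P$. By Lemma 2.1, $\hat r_e\ge\kappa a$ on $P$ and $\sum_Pb/\hat r_e\le2/\kappa$. The delay is therefore at most $\delta/\kappa+2(1+\gamma)\delta/\kappa+\delta/2\le\delta$. □

The fixed delays in the experiments of [1] have this form, with $l^0=0$ and $\gamma=3$, although the flows used there are not small.

## 3 The Deadline-Dominated Case

We first consider class 1, i.e., flows with $\sigma\le L$ and $\rho\delta\le L$. A normalized traffic is then given by a weight $D_{sd}$ for each pair of nodes. Orient the links arbitrarily. For $f:N\to\mathbb R$, write $\nabla_{uv}f:=f(u)-f(v)$ and

$$
\mathcal E_c(f):=\sum_{e\in A}c_e(\nabla_ef)^2,\qquad\mathcal E_D(f):=\sum_{s,d}D_{sd}(\nabla_{sd}f)^2 .
$$

Let $\lambda(D)$ be the least $\lambda$ with $\mathcal E_D\le\lambda\,\mathcal E_c$, which is a generalized eigenvalue of two Laplacians. The classical path inequality (cf. [12]) shows that it is a lower bound.

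**Proposition 3.1** *For every traffic of class 1, $\lambda(D)\le\mathrm{opt}(D)$.*

*Proof* By Cauchy–Schwarz, every 1-route from $s$ to $d$ satisfies $(\nabla_{sd}f)^2\le\sum_er_e(\nabla_ef)^2$. Take expectations and sum over the traffic. □

Let $x^{sd}\in\mathbb R^A$ be the unit electrical current from $s$ to $d$ for the conductances $c$. We extend it to a solution of the rotated cone constraints $x_e^2\le\theta_er_e$. These are the constraints that the Perspective Reformulation [17] produces in [1], with $\theta_e$ standing for the delay on $e$.

**Theorem 3.1** *There are vectors $\theta^{sd},r^{sd}\in\mathbb R_+^A$, depending only on the network, such that for all $s,d,e$ and every traffic $D$ of class 1*

$$
(x^{sd}_e)^2\le\theta^{sd}_er^{sd}_e,\qquad\sum_{e}\theta^{sd}_e\le2\ln n,\qquad\sum_{s,d}D_{sd}\,r^{sd}_e\le(2\ln n)\,\lambda(D)\,c_e. \tag{2}
$$

The idea of bounding currents by a heat kernel and its entropy comes from [14]. The new step is the factorization (5), which controls the delay of every pair and the load of every traffic by the same quantity.

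*Proof* Fix a strictly positive probability vector $\mu$ on $N$, and let $\Delta$ be the Laplacian matrix of $\mathcal E_c$. Choose a basis $\varphi_0\equiv1,\varphi_1,\dots,\varphi_{n-1}$, orthonormal in $L^2(\mu)$, with $(\Delta\varphi_k)(v)=\omega_k\mu(v)\varphi_k(v)$. Then $\omega_0=0$ and $\omega_k>0$ for $k\ge1$. The heat kernel

$$
p^z_t(v):=\sum_k\exp(-\omega_kt)\,\varphi_k(z)\varphi_k(v)
$$

solves $\mu\,\partial_tp=-\Delta p$ with $p^z_0=\mathbf 1_z/\mu(z)$. It is positive for $t>0$, has $\mu$-mean 1, and tends to 1 as $t\to\infty$. For an expression $F(p)$, put

$$
\Phi[F]:=2\int_0^\infty\sum_z\mu(z)F(p_t^z)\,dt .
$$

The function $\psi:=\sum_{k\ge1}\varphi_k\nabla_{sd}\varphi_k/\omega_k$ satisfies $\Delta\psi=\mathbf 1_s-\mathbf 1_d$. Hence, by orthonormality,

$$
x_e^{sd}=c_e\nabla_e\psi=c_e\,\Phi[\nabla_ep\,\nabla_{sd}p]. \tag{3}
$$

Define

$$
X_{uv}(p):=\frac{p(u)+p(v)}2,\qquad Y_{uv}(p):=4\big(\nabla_{uv}\sqrt p\big)^2,\qquad I(p):=\sum_ec_eY_e(p),
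$$

and $J(v):=\Phi[p(v)I(p)]$. For $\xi,\eta>0$ one has $4(\sqrt\xi-\sqrt\eta)^2\le(\xi-\eta)(\ln\xi-\ln\eta)$, by Cauchy–Schwarz applied to $\int_\eta^\xi t^{-1/2}dt$. Therefore

$$
I(p_t^z)\le\sum_ec_e\nabla_ep_t^z\,\nabla_e\ln p_t^z=-\frac{d}{dt}\sum_v\mu(v)\,p_t^z(v)\ln p_t^z(v).
$$

The last sum decreases from $\ln(1/\mu(z))$ to 0. Since $p_t^z$ has $\mu$-mean 1, we obtain

$$
\sum_v\mu(v)J(v)=\Phi[I]\le2\sum_z\mu(z)\ln\frac1{\mu(z)}\le2\ln n. \tag{4}
$$

Now set

$$
\theta_e^{sd}:=c_e\,\Phi[Y_eX_{sd}],\qquad r_e^{sd}:=c_e\,\Phi[X_eY_{sd}]. \tag{5}
$$

Summing over the links gives $\sum_e\theta^{sd}_e=(J(s)+J(d))/2$. The definition of $\lambda(D)$, applied to $\sqrt p$, gives $\sum D_{sd}Y_{sd}\le\lambda(D)I$. Thus, for $e=\{u,v\}$,

$$
\sum_{s,d}D_{sd}\,r^{sd}_e\le\lambda(D)\,c_e\,\frac{J(u)+J(v)}2 .
$$

Furthermore, $(\nabla_{uv}p)^2\le X_{uv}Y_{uv}$ for every pair of nodes. So (3) and Cauchy–Schwarz yield

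$$
|x_e^{sd}|\le c_e\,\Phi\big[\sqrt{Y_eX_{sd}}\sqrt{X_eY_{sd}}\,\big]\le\sqrt{\theta^{sd}_er_e^{sd}} .
$$

The current does not depend on $\mu$, and the rotated cone is convex. Hence these three relations survive convex combinations of the triples $(\theta,r,J)$ obtained from different $\mu$. By (4) and Lemma 2.2(a), some combination has $J(v)\le2\ln n+\varepsilon$ for all $v$. The corresponding $\theta$ and $r$ remain bounded as $\varepsilon\to0$ (for $r$, take $D$ supported on one pair), and any limit point satisfies (2). □

**Theorem 3.2** *The normalized problem of class 1 has an oblivious scheme whose paths follow the electrical current and whose congestion is at most $16\ln^2n\cdot\lambda(D)$ for every traffic. In particular, $\lambda(D)\le\mathrm{opt}(D)\le16\ln^2n\cdot\lambda(D)$.*

*Proof* The current is an acyclic unit flow, so there is a random $s$-$d$ path $P$ that contains each link $e$ with probability $|x^{sd}_e|$. Give $e\in P$ the rate $R_e:=(4\ln n)\,r^{sd}_e/|x^{sd}_e|$. By (2),

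$$
\mathbb E\sum_{e\in P}\frac1{R_e}\le\frac1{4\ln n}\sum_e\theta^{sd}_e\le\frac12 .
$$

Redraw $P$ until $\sum_P1/R_e\le1$, which makes $(P,R)$ a 1-route. Each draw succeeds with probability at least $1/2$, so the expected rate on $e$ is at most $(8\ln n)\,r_e^{sd}$. Now apply (2) and Proposition 3.1. □

By Cauchy–Schwarz, (2) also implies that for all $z\in\mathbb R^A$

$$
\sum_{s,d}D_{sd}\Big(\sum_e\frac{|x^{sd}_e|\,z_e}{\sqrt{c_e}}\Big)^2\le(2\ln n)^2\lambda(D)\,\|z\|^2 .
$$

For $D=c$, this says that the entrywise absolute value of the symmetric transfer-current matrix has norm at most $2\ln n$, which is the theorem of [14].

## 4 The General Case

For $h>1$, the cost of a route depends partly on the minimum rate and partly on the deadline, in a proportion that changes with the distance traveled. We therefore use a different metric at each scale. As in [7], we first solve the problem for given link prices and then average over the prices. The charging of each scale to the growth of a neighborhood goes back to [18], and the exponential weights are related to those of [19].

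### 4.1 Routing for Given Prices

Put $\Gamma:=102\log n$.

**Lemma 4.1** *Let $h\in[1,n]$ and $y\in\mathbb R^A_{>0}$. There are a matrix $W\in\mathbb R_+^{A\times A}$, with columns $W_e$, and for each pair $s,d$ a random $\Gamma h$-route with rates $r^{sd}$, such that:*

*(a) $\langle y,W_e\rangle\le24\,y_e\log n$ for every link $e$;*

*(b) $\mathbb E[r^{sd}]\le2176\,\Gamma\,Wr$ for every $h$-route $(Q,r)$ from $s$ to $d$.*

*Proof* For $i\ge0$ let $\tau_i:=4^{i-1}y_{min}$ and

$$
R_i(e):=\max\big\{h,\sqrt{\tau_i/y_e}\big\},\qquad\ell_i(e):=\frac{y_eR_i(e)}{\tau_i}=\max\Big\{\frac{hy_e}{\tau_i},\sqrt{\frac{y_e}{\tau_i}}\Big\}.
$$

The rate $R_i(e)$ minimizes the Lagrangian cost $y_er+\tau_i/r$ over $r\ge h$ (cf. [6]). The definitions and the arithmetic-geometric mean inequality give

$$
\ell_0\ge2,\qquad\ell_{i+1}\le\frac{\ell_i}2,\qquad\frac1{R_i(e)}\le\ell_i(e)\le\frac{y_er}{\tau_i}+\frac1r\quad\text{for all }r\ge h. \tag{6}
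$$

Let $\mathrm{dist}_i$ be the shortest-path distance for $\ell_i$, and let $i^*$ be the first index at which all distances are below 2.

*Centers.* For a node $u$, let $\mu^u_0$ be the point mass at $u$. For $i\ge1$, let

$$
\mu_i^u(v):=2^{-\mathrm{dist}_i(u,v)}/Z_i(u),\qquad Z_i(u):=\sum_v2^{-\mathrm{dist}_i(u,v)}\in[1,n].
$$

By the triangle inequality,

$$
\mu_i^u\le4^{\mathrm{dist}_i(u,u')}\mu_i^{u'}\qquad(i\ge1). \tag{7}
$$

Let $\xi_i(u)$ be the mean of $\mathrm{dist}_i(u,v)$ for $v\sim\mu^u_i$. For $i\ge1$, (6) and Jensen's inequality give

$$
Z_{i+1}(u)\ge Z_i(u)\,\mathbb E\big[2^{\mathrm{dist}_i(u,v)/2}\big]\ge Z_i(u)\,2^{\xi_i(u)/2}.
$$

As $\xi_0(u)=0$, it follows that $\sum_i\xi_i(u)\le2\log n$.

*Legs.* The *$i$-segment* from $v$ to $w$ is a fixed $\ell_i$-shortest path with the rates $R_i$. Its cost at the prices $y$ is $\tau_i\,\mathrm{dist}_i(v,w)$. Its *delay*, i.e., the sum of its inverse rates, is at most $\mathrm{dist}_i(v,w)$.

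For $i\ge1$, the *$i$-th leg* of $u$ is the $i$-segment between independent nodes $v\sim\mu_{i-1}^u$ and $w\sim\mu_i^u$. Let $g_i^u\in\mathbb R^A_+$ be its expected rate vector and $\eta_i(u)$ its expected $\ell_i$-length. Then $\eta_i(u)\le\xi_{i-1}(u)/2+\xi_i(u)$, and so

$$
\langle y,g_i^u\rangle=\tau_i\,\eta_i(u),\qquad\sum_{i\ge1}\eta_i(u)\le3\log n. \tag{8}
$$

Moreover,

$$
\mathrm{dist}_{i-1}(u,u')<2\quad\Longrightarrow\quad g_i^u\le64\,g_i^{u'}. \tag{9}
$$

Indeed, for $i=1$ the premise forces $u=u'$. For $i>1$, (7) loses a factor of at most 16 for $v$ and at most 4 for $w$.

*The matrix.* For $e=\{u,u'\}$ define

$$
W_e:=\sum_{i=1}^{i^*}\frac{y_e}{\tau_{i-1}}\big(g_i^u+g_i^{u'}\big).
$$

Since $\tau_i=4\tau_{i-1}$, (a) follows from (8).

Fix $s\ne d$, and let $j\in[1,i^*]$ be the first index with $\mathrm{dist}_j(s,d)<2$. Let $(Q,r)$ be an $h$-route from $s$ to $d$. For $1\le i\le j$, let $Q_i$ be the shortest initial part of $Q$ having $\ell_{i-1}$-length at least 2. By (6) and $\sum_Q1/r_e\le1$, we have $\sum_{e\in Q_i}y_er_e/\tau_{i-1}\ge1$. Every link of $Q_i$ has an endpoint whose $\mathrm{dist}_{i-1}$ from $s$ is below 2. Hence (9) gives

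$$
g_i^s\le64\sum_{e=\{u,u'\}\in Q_i}r_e\,\frac{y_e}{\tau_{i-1}}\big(g_i^u+g_i^{u'}\big).
$$

Summing over $i$, and repeating the argument from $d$, we obtain

$$
\sum_{i=1}^jg_i^s\le64\,Wr,\qquad\sum_{i=1}^jg_i^d\le64\,Wr. \tag{10}
$$

*The route.* Draw independently $v_i\sim\mu_i^s$ for $0\le i\le j$ and $w_i\sim\mu_i^d$ for $0\le i<j$, and put $w_j:=v_j$. The $i$-segments from $v_{i-1}$ to $v_i$, followed by the reversed $i$-segments from $w_{i-1}$ to $w_i$, form a walk from $s$ to $d$.

Each segment is distributed as a leg of $s$ or $d$, except the one from $w_{j-1}$ to $v_j$. By (7), the law of that segment is at most 16 times the law of the $j$-th leg of $d$. By (8) and (10), the walk therefore has expected delay at most $17\cdot3\log n=\Gamma/2$, and expected total rate vector at most $17\cdot64\,Wr$.

Redraw the walk until its delay is at most $\Gamma$. By Markov's inequality, this at most doubles the expected rates. Erase its cycles, which increases neither rates nor delay, and multiply the remaining rates by $\Gamma$. The result is a $\Gamma h$-route. Its law does not depend on $(Q,r)$, and it satisfies (b). □

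### 4.2 Removing the Prices

The final multiplication by $\Gamma$ was needed to meet the deadline. It also raises the minimum rate, so one scheme serves a whole interval of classes. This is the source of the factor $\log\log n$ in Theorem 2.1.

**Theorem 4.1** *For every $h\in[1,n]$ there is an $O(\log^2n)$-competitive oblivious scheme for the classes in $[h,\Gamma h]$.*

*Proof* Given a strictly positive probability vector $\pi$ on $A$, apply Lemma 4.1 with $y_e=\pi_e/c_e$, and set $F_e(\pi):=(Wc)_e/c_e$. Then

$$
\langle\pi,F(\pi)\rangle=\sum_ec_e\langle y,W_e\rangle\le24\log n .
$$

Lemma 2.2(b) gives $O(m\log m)$ price vectors whose average matrix $\bar W$ satisfies $\bar Wc\le(96\log n)\,c$. Each flow picks one of these price vectors uniformly at random and uses the corresponding random route. Being a $\Gamma h$-route, this is valid for all classes in the interval.

Consider any assignment $(r^k)$ of a traffic $D$ made of these classes, and let $\kappa$ be its congestion. All its routes are $h$-routes. By Lemma 4.1(b) and $\bar W\ge0$, the expected load vector of the scheme is at most

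$$
2176\,\Gamma\,\bar W\sum_kD_k\,\mathbb E[r^k]\ \le\ 2176\,\Gamma\,\kappa\,\bar Wc\ \le\ O(\log^2n)\,\kappa\,c .
$$

Taking the infimum over the assignments completes the proof. □

*Proof of Theorem 2.1(i)* The given classes are covered by at most $\min\{K,\lceil\log n/\log\Gamma\rceil\}$ intervals $[h,\Gamma h]$. Assign each class to one interval containing it, and use the scheme of that interval. The part of $D$ assigned to an interval has optimum at most $\mathrm{opt}(D)$, so summing the loads gives the ratio $O(f(n,K))$.

The prices used satisfy $y_{max}/y_{min}\le2m\,c_{max}/c_{min}$, whence $i^*=O(\log(n\,c_{max}/c_{min}))$. Each scale requires only all-pairs shortest paths and explicit sums of polynomial size. The expected number of draws per flow is at most two. □

## 5 Lower Bounds

### 5.1 One Class

Consider the hypercube $\{0,1\}^{4q}$ with unit capacities. Let $\bar v$ be the node opposite to $v$, and let $B(u)$ be the Hamming ball of radius $q$ around $u$. Flows that know they start in $B(u)$ can move away from $u$, reserving little until they have spread out. Oblivious flows cannot do so, because they do not know $u$.

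**Lemma 5.1** *Consider flows of class 1 from $v$ to $\bar v$, each with multiplicity $q$. If $v$ ranges over $B(u)$, they have an assignment with congestion at most $810$. If $v$ ranges over all nodes, they have one with congestion at most $8q^2$.*

*Proof* For the second claim, flip the coordinates in their natural order, at rate $4q$. Each link lies on two of these paths.

For the first claim, assume $u=0$, and let $v$ have weight $i\le q$. Order the zeros of $v$, and separately its ones, uniformly at random. Flip the first $2q-i$ zeros, then the $i$ original ones, and then the remaining zeros.

To a link between weights $w$ and $w+1$ associate $\omega:=\min\{w,4q-1-w\}$. The path uses only links with $\omega\ge i$. It meets each value of $w$ at most three times, and hence each value of $\omega$ at most six times. The rates $12(\omega-i+1)^2$ therefore form a 1-route, since $\frac6{12}\sum_{t\ge1}t^{-2}<1$.

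The links with a given $w$ have equal expected loads, by symmetry, and there are $(4q-\omega)\binom{4q}{\omega}\ge2q\binom{4q}{\omega}$ of them. So each has load at most

$$
18\sum_{i\le\min\{q,\omega\}}(\omega-i+1)^2\binom{4q}{i}\Big/\binom{4q}{\omega}.
$$

The function $w\mapsto\log\binom{4q}{w}$ is concave, and $i\le q$, $\omega\le2q$. Hence, for $i<\omega$, its average slope on $[i,\omega]$ is at least its average slope on $[q,2q]$. As

$$
\binom{4q}{2q}\Big/\binom{4q}{q}=\prod_{j=1}^q\frac{2q+j}{q+j}\ge(3/2)^q,
$$

the load is at most $18\sum_{t\ge0}(t+1)^2(2/3)^t=810$. □

**Proposition 5.1** *On this hypercube, every oblivious scheme for class 1 has ratio at least $q^2/3240$. Hence the order $\log^2n$ in Theorem 3.2 is optimal.*

*Proof* Let the scheme be $\alpha$-competitive. For each $u$, apply it to the flows starting in $B(u)$, and take the total expected load on the $4q$ links at $u$. By Lemma 5.1, the sum over $u$ is at most $2^{4q}\cdot4q\cdot810\,\alpha$.

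Each of the first $q$ links of a route from $v$ to $\bar v$ is entered at a node $u$ with $v\in B(u)$. By Cauchy–Schwarz, their rates sum to at least $q^2$. The same sum over $u$ is therefore at least $2^{4q}\cdot q\cdot q^2$. □

### 5.2 Several Classes

We now make $K$ such losses add up on the same links. We use many copies of the hypercube, and confine different classes to nested groups of copies. Nested groups are familiar from lower bounds for load balancing [20]. Here they are enforced by the minimum rates.

Let $1\le K\le q$, and put

$$
\Lambda:=32q^5,\qquad h_j:=\Lambda^{K+1-j}\quad(1\le j\le K),\qquad H:=h_1 .
$$

Take a complete binary tree with leaves at height 0 and root at height $K$. The network $G(q,K)$ has a node $(v,t)$ for each hypercube node $v$ and each tree node $t$. These nodes are connected as follows.

- If $t$ has height $j$ and $t'$ is a child of $t$, a *tree link* of capacity $q2^{j-1}h_j$ joins $(v,t)$ and $(v,t')$.
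- If $z$ is a leaf and $\{v,v'\}$ is a hypercube link, a *chain* joins $(v,z)$ and $(v',z)$. It is a path of $H$ links of capacity $H$, with new internal nodes. The chains with a given $z$ form *layer* $z$.

For $t$ of height $j\ge1$, let $[v,t]$ be the flow of class $h_j$ from $(v,t)$ to $(\bar v,t)$. It will always be taken with multiplicity $q2^{j-1}$. We use two kinds of traffic:

- $U^t$ consists of the flows $[v,t]$ for all $v$;
- $D^{u,z}$, for a leaf $z$, consists of the flows $[v,t]$ with $v\in B(u)$ and $t$ a proper ancestor of $z$.

**Lemma 5.2** *One has $\mathrm{opt}(U^t)\le8q^2$ and $\mathrm{opt}(D^{u,z})\le1620$.*

*Proof* A 1-route $(P,r)$ from $v$ to $\bar v$ in the hypercube can be lifted to any layer below $t$. Descend from $(v,t)$ at rate $h_j$, follow the chain of each $e\in P$ at rate $2Hr_e$, and ascend to $(\bar v,t)$ at rate $h_j$. All rates are at least $h_j$, and their inverses sum to at most $2K/h_j+1/2\le1$. So this is an $h_j$-route. The congestion of a layer is twice that of the hypercube routes lifted to it.

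For $U^t$, lift the routes of Lemma 5.1 to a uniformly random layer below $t$. Each of these layers receives multiplicity $q/2$ per flow, and so has congestion at most $8q^2$.

For $D^{u,z}$, lift $[v,t]$ to a uniformly random layer among the $2^{j-1}$ that lie in the child subtree of $t$ not containing $z$. Different ancestors $t$ then use disjoint layers and disjoint tree links. Each layer used receives multiplicity $q$ for each $v\in B(u)$, and so has congestion at most $1620$.

In both cases, a tree link between heights $i-1$ and $i\le j$ is used by at most two flows, $[v,t]$ and $[\bar v,t]$. Each has expected multiplicity at most $q2^{i-1}$ on it, at rate $h_j\le h_i$. Its congestion is thus at most 2. □

**Theorem 5.1** *On $G(q,K)$, every oblivious scheme for the classes $h_1,\dots,h_K$ has ratio at least $Kq^2/25920$.*

*Proof* Let the scheme be $\alpha$-competitive. We may assume $\alpha\le Kq^2\le q^3$.

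Say that a route of $[v,t]$ *escapes* if it uses a link from some node $(v',t)$ to its parent, and let $p(v,t)$ be the probability of this event. If $t$ is the root, then $p(v,t)=0$. If $t$ has height $j<K$, there are $2^{4q}$ such links, each of capacity $q2^jh_{j+1}$. An escaping route reserves at least $h_j$ on one of them. Competitiveness on $U^t$ gives

$$
q2^{j-1}h_j\sum_vp(v,t)\le\alpha\cdot8q^2\cdot2^{4q}\cdot q2^jh_{j+1},
$$

that is,

$$
2^{-4q}\sum_vp(v,t)\le16\,\alpha q^2/\Lambda\le1/2. \tag{11}
$$

Let $S(u,z)$ be the total expected load that the scheme, applied to $D^{u,z}$, puts on the $4qH$ links of the chains at $(u,z)$. By Lemma 5.2,

$$
\sum_{u,z}S(u,z)\le2^{4q+K}\cdot4qH^2\cdot1620\,\alpha. \tag{12}
$$

Now consider a route of $[v,t]$ that does not escape. It visits only layers below $t$. Being simple, it traverses completely every chain that it enters. The hypercube coordinate changes only along chains, by one bit for each, so the route traverses at least $4q$ chains.

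Each of the first $q$ chains is entered at a node $(u,z)$ with $v\in B(u)$ and $z$ below $t$. For such a node, $[v,t]$ belongs to $D^{u,z}$, so the rates on that chain are counted in $S(u,z)$. These $q$ chains have $qH$ links in all, and by Cauchy–Schwarz their rates sum to at least $(qH)^2$. Since there are $2^{K-j}$ tree nodes of height $j$, (11) yields

$$
\sum_{u,z}S(u,z)\ \ge\ \sum_{j=1}^K2^{K-j}\cdot2^{4q-1}\cdot q2^{j-1}\cdot(qH)^2\ =\ 2^{4q+K}\,\frac{Kq^3H^2}{4}.
$$

Comparison with (12) proves the claim. □

*Proof of Theorem 2.1(ii)* Put $q:=\lfloor(\log n)/17\rfloor$ and $K':=\min\{K,\lfloor q/\log q\rfloor\}$. In $G(q,K')$ we have $H=(32q^5)^{K'}\le2^{10q}$. The number of nodes is at most

$$
2^{4q+K'}(2+2qH)\le2^{17q}\le n .
$$

Add pendant nodes to reach exactly $n$; no route of the flows above can use them. The classes $h_j$ lie in $[1,n]$, and Theorem 5.1 gives the ratio $\Omega(K'q^2)=\Omega(f(n,K))$. □

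The assignments in Lemma 5.2 have rational probabilities. After multiplying the traffic by a common denominator, they give each individual flow one deterministic route. The lower bound therefore also holds against the best deterministic single-path solution.

## 6 Conclusions

In undirected networks without fixed delays, paths and rates can be chosen with no knowledge of the other flows, meeting every deadline, at a worst-case cost of $\Theta(\log^3n/\log\log n)$ in expected link utilization. The proofs identify two causes of this loss. A flow must divide its deadline among regions that might each be the congested one, which raises the classical $\log n$ to $\log^2n$. In addition, the losses of classes that differ by a large enough polylogarithmic factor can add up. For deadline-dominated flows, the electrical current and the perspective constraints of [1] already give a scheme of optimal order, and one eigenvalue estimates the required capacity within $O(\log^2n)$.

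These results concern orders of growth. The constants in Sect. 4 are large, and we have not tested the schemes computationally. It would be useful to know the ratio on real topologies, and the exact trade-off between capacity and deadline violation when fixed delays are dominant.
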